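# A sharp threshold for particle predictively oriented posteriors in the conjugate Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the logarithmic score, the $m$-particle approximation to the predictively oriented posterior raises a mixture likelihood to the power $\alpha=m\lambda_n/n$, where $\lambda_n$ is the learning rate. Its predictive guarantee under moment conditions requires $\alpha<1$. We determine how far consistency extends for the isotropic Gaussian model with unknown mean and variance, under its conjugate prior, in dimension $d\ge3$. The data are independent with a common continuous, exponentially decaying density, and $m$ and $\lambda_n$ diverge at most polynomially, avoiding a narrow boundary strip. The predictive distribution is then consistent in total variation if and only if $\limsup\,(m/n)\log(\alpha^{d/2}/m)\le1$. For $\lambda_n=n$ no strip is excluded, and the threshold is $m\sim2n/\{(d-2)\log n\}$. Past it, an explicit fraction of the particles attach to single observations, and for $m\gg\max\{n,n^{2/(d-2)}\}$ the approximation converges to the prior.

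## 1 Introduction

Predictively oriented (PrO) posteriors choose a distribution over parameters by scoring the predictive mixture that it induces (McLatchie et al., 2025; Shen et al., 2025). They are defined only implicitly, which makes them hard to compute. McLatchie et al. (2026) therefore replace them with an explicit Gibbs measure on $m$ particles. Under the logarithmic score, this measure is the posterior of an equally weighted mixture whose likelihood is raised to the power $\alpha=m\lambda_n/n$.

Two features set this approximation apart from its target. It can exist when the exact PrO posterior does not, and for $\alpha<1$ it generalises under a moment condition alone. However, the blocked Gibbs sampler of McLatchie et al. (2026) needs $\alpha$ to be a positive integer, and the usual choice $\lambda_n=n$ gives $\alpha=m$. Their guarantee for such powers assumes that the score concentrates uniformly over mixing distributions, which fails for a Gaussian model with unknown variance. It is thus unclear how many particles can safely be used in even this standard model.

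Later work does not settle the question. At a fixed sample size, Sharrock et al. (2026) sharpen the Kullback–Leibler particle error to order $m^{-2}$, and to $m^{-4}$ after correction, in settings where the exact posterior exists. Javeed et al. (2026) obtain strong duality for the exact problem when the likelihood has an exponential moment under the prior. There are also signs that more particles need not help. The slack in the multi-sample bound of Morningstar et al. (2022) grows with $m$, and Lau et al. (2026) discuss solutions with vanishing noise variance for PrO Gaussian processes. Neither gives a threshold.

Our main contribution is a necessary and sufficient condition for consistency in the conjugate isotropic Gaussian model with $d\ge3$. For light-tailed data and polynomially bounded $m,\lambda_n\to\infty$ outside a boundary strip, the restriction $\alpha<1$ is replaced by
$$
\limsup_{n\to\infty}\ \frac mn\log\frac{\alpha^{d/2}}{m}\le1 .
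$$
We also describe what happens when this condition fails. Particles first memorise individual observations. Once almost every observation is memorised, the remaining particles see the data only through a linear score, whose weight decreases as more particles are added.

The underlying singularity of the Gaussian mixture likelihood is classical (Kiefer and Wolfowitz, 1956). Penalising small variances restores consistency for a fixed number of components (Ciuperca et al., 2003; Chen et al., 2008), and sieves with a lower bound on the scale allow that number to grow (Genovese and Wasserman, 2000). Our results locate the point at which the conjugate prior stops giving this protection to the particle posterior.

Section 2 recalls the particle posterior and Section 3 introduces the model. Section 4 states the results, which are proved in Appendix A.

## 2 The particle predictively oriented posterior

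Given a model $\{P_\theta:\theta\in\Theta\}$, a prior $\Pi$ and data $x_{1:n}$, write $P_Q=\int P_\theta\,\mathrm dQ(\theta)$. The exact PrO posterior under the logarithmic score minimises
$$
-\frac1n\sum_{i=1}^n\log p_Q(x_i)+\frac{d_{\rm KL}(Q;\Pi)}{\lambda_n}.\tag{1}
$$
Its particle approximation is the measure on $\Theta^m$ given by
$$
\mathrm dQ_{n,m}(\theta_{1:m})\propto\prod_{i=1}^n\bar p(x_i)^\alpha\,\mathrm d\Pi^{\otimes m}(\theta_{1:m}),\qquad \bar p=\frac1m\sum_{j=1}^mp_{\theta_j},\qquad\alpha=\frac{m\lambda_n}{n}.\tag{2}
$$
The *particle PrO posterior* $\bar Q_{n,m}$ is the one-particle marginal of (2). For data drawn from $P_0$, we call it *consistent* if $d_{\rm TV}(P_{\bar Q_{n,m}},P_0)\to0$ in probability.

Let $Q^\star$ be a predictively optimal mixing distribution. For fixed $\alpha\in(0,1)$, and under a moment condition on $p_\theta/p_{Q^\star}$, Theorem 2 of McLatchie et al. (2026) bounds the expected Rényi divergence of $P_{\bar Q_{n,m}}$ from $P_0$ by
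$$
\frac{\alpha}{1-\alpha}\left\{d_{\rm KL}(P_0;P_{Q^\star})+\frac Cm\right\}+\frac{m\,d_{\rm KL}(Q^\star;\Pi)}{n(1-\alpha)}.\tag{3}
$$
This gives consistency when $P_0=P_{Q^\star}$ and $1\ll m\ll n$.

## 3 The conjugate Gaussian model

Fix $d\ge3$ and put $s=d/2>1$. For $\theta=(\mu,\tau)\in\mathbb R^d\times(0,\infty)$, let $P_\theta=\mathcal N(\mu,\tau^{-1}I_d)$. Under the prior, $\tau$ is gamma with shape $a>0$ and rate $b>0$, and $\mu\mid\tau\sim\mathcal N\{0,(\kappa\tau)^{-1}I_d\}$ with $\kappa>0$. The prior density is proportional to $\tau^{a+s-1}e^{-U(\theta)}$, where
$$
U(\theta)=\tau B(\mu),\qquad B(x)=b+\kappa|x|^2/2 .
$$

Since $p_\theta\le\tau^s$, the measure (2) is proper for every $m$ and $\lambda_n$. The objective (1), by contrast, is unbounded below. To see this, we adapt the construction in Appendix D.2 of McLatchie et al. (2026). For $K\ge1$, let $R(x,K)=\{K\le\tau\le2K,\ |\mu-x|\le K^{-1/2}\}$. Then
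$$
p_\theta(x)\ge cK^s\ \text{ on }R(x,K),\qquad \Pi\{R(x,K)\}\ge e^{-CKB(x)}.\tag{4}
$$
Mixing $\Pi\{\cdot\mid R(x_1,K)\}$ into $\Pi$ with weight $1/K$ costs a bounded divergence, and it makes $p_Q(x_1)\ge cK^{s-1}$. Lemma 2 and Theorem 1 of that paper therefore do not apply here, and nothing below contradicts them.

**Assumption 1.** The observations are independent with a common continuous density satisfying $p_0(x)\le Ce^{-c|x|}$ for some $C,c>0$.

This includes cases covered by (3). For instance, take $P_0=P_{Q^\star}$ with $Q^\star=\Pi(\cdot\mid|\mu|\le1,\,1\le\tau\le2)$. On that set, $\theta\mapsto\log p_\theta(x)$ is $C(1+|x|^2)$-Lipschitz. Hence $p_\theta(x)/p_{Q^\star}(x)$ and the modulus of its logarithm are bounded by polynomials in $|x|$, and the moment condition holds.

The quantity that governs consistency is
$$
H=\alpha^{d/2}/m .
$$
It is the order of the peak that one particle of precision $\alpha$ adds to $\bar p$.

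**Assumption 2.** The deterministic sequences $m$ and $\lambda_n$ diverge and are bounded by a power of $n$. There is $\delta>0$ such that, for each large $n$, either $m\le n/(\delta\log n)$ or $|\log H|\ge\delta\log n$.

The last condition removes only the strip where $m\gg n/\log n$ and $H=n^{o(1)}$. Because
$$
H=(\lambda_n^s/n)(m/n)^{s-1},\tag{5}
$$
it holds automatically when $\lambda_n=n^\gamma$ with $\gamma>2/d$.

## 4 Theoretical results

### 4.1 The consistency threshold

**Theorem 1.** *In the model of Section 3, under Assumptions 1 and 2, $\bar Q_{n,m}$ is consistent if and only if*
$$
\limsup_{n\to\infty}\ \frac mn\log H\le1 .
$$

The positive half reaches well beyond $\alpha<1$. At the particle number $m\asymp n^{1/2}$ suggested by (3), every polynomially bounded $\alpha\ge1$ is consistent. At $m=n$, the power $\alpha=n^u$ is consistent for $0<u<2/d$ and inconsistent for $u>2/d$. For a given learning rate, the theorem caps the number of particles.

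**Corollary 1.** *In the model of Section 3, let Assumption 1 hold, let $\lambda_n=n^\gamma$, and let $m\to\infty$ be bounded by a power of $n$.*

1. *If $\gamma>2/d$, consistency holds if and only if $\limsup\,m\log n/n\le2/(d\gamma-2)$.*
2. *If $0<\gamma<2/d$ and $m=n^{u+o(1)}$, consistency holds for $u<d(1-\gamma)/(d-2)$ and fails for $u>d(1-\gamma)/(d-2)$.*

### 4.2 Memorisation

To describe the failure, set
$$
r=(n\log^2n)^{-1/d},\qquad T=r^{-2}\log^2n .
$$
Call a particle *wide* if $\tau_j\le T$, and call an observation *isolated* if no other observation lies within distance $r$ of it. For isolated $x_i$, let
$$
J_i=\{j:\tau_j>T,\ |\mu_j-x_i|<r/2\}.
$$
These sets are disjoint. We say that $x_i$ is *memorised* if it is isolated and $J_i\neq\emptyset$, and we write $M$ for the number of memorised observations.

Let $D_n$ be the union of the balls of radius $r$ about the observations. Its volume is $O(\log^{-2}n)$, so $P_0(D_n)\to0$. Yet every particle in some $J_i$ gives $D_n$ probability $1-o(1)$.

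Below, $\log_+=\max(\log,0)$, and limits are in probability under the joint law of the data and $\theta_{1:m}\sim Q_{n,m}$.

**Theorem 2.** *In the model of Section 3, let Assumptions 1 and 2 hold.*

1. *Suppose that $m=O(n/\log n)$ and $(m/n)\log_+H\to\rho$. Put $w=1/\max(1,\rho)$. Then*
$$
\frac Mm\to1-w,\qquad\int_{D_n^c}|p_{\bar Q_{n,m}}-wp_0|\to0,\qquad d_{\rm TV}(P_{\bar Q_{n,m}},P_0)\to1-w .
$$
2. *Suppose that $m\log n/n\to\infty$ and $H\ge n^\delta$. Then $M/\min(m,n)\to1$, and so $P_{\bar Q_{n,m}}(D_n)\ge\min(1,n/m)-o(1)$.*

Informally, a particle that memorises an observation adds $\log H$ to the log-likelihood. Removing it from the $wm$ particles that fit $p_0$ costs $n/(wm)$. The two effects balance at $w=1/\rho$.

### 4.3 Reversion to the prior

When $m>n$, about $m-n$ particles have no observation of their own. Define
$$
\psi=B^sp_0,\qquad\Psi(\theta)=\int p_\theta\psi,\qquad\mathrm d\Gamma_t\propto\exp\{t(2\pi/s)^s\Psi\}\,\mathrm d\Pi .
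$$
Thus $\Gamma_0=\Pi$, and $\Gamma_t$ is a Gibbs posterior for a score that is linear in $p_\theta$. The effective learning rate of the remaining particles turns out to be
$$
t_n=\lambda_n/H=n\alpha^{1-s}.
$$

**Theorem 3.** *In the model of Section 3, let Assumptions 1 and 2 hold with $H\ge n^\delta$. Suppose that $n/m\to\nu\in[0,1)$ and $t_n\to t\in[0,\infty]$.*

1. *If $t<\infty$, the restriction of $\bar Q_{n,m}$ to $\{\tau\le T\}$ converges in total variation to $(1-\nu)\Gamma_t$. In particular, $d_{\rm TV}(\bar Q_{n,m},\Pi)\to0$ when $\nu=t=0$.*
2. *If $t=\infty$, there is $c>0$ such that $\bar Q_{n,m}\{\tau>K,\ \psi(\mu)\ge c\}\ge1-\nu-o(1)$ for every fixed $K$.*

For $\lambda_n=n$, polynomially bounded $m\to\infty$, and $c_\star=2/(d-2)$, the results read as follows.

| Number of particles | Limiting behaviour |
|---|---|
| $m\log n/n\to c\le c_\star$ | The predictive is consistent |
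| $m\log n/n\to c\in(c_\star,\infty)$ | Its total variation error tends to $1-c_\star/c$ |
| $n/\log n\ll m\le n$ | Almost every particle memorises an observation, and the error tends to $1$ |
| $n\ll m\ll n^2$, for $d=3$ | The particles become sharp and avoid the tails of $P_0$ |
| $m\gg\max\{n,n^{2/(d-2)}\}$ | $\bar Q_{n,m}$ converges to the prior |

### 4.4 Other models

At a fixed sample size, reversion to the prior needs no Gaussian structure.

**Proposition 1.** *Take any model and prior, and fix $x_{1:n}$ and $\lambda_n>0$. Suppose that each $p_\theta(x_i)$ is positive, has finite moments of all orders under $\Pi$, and satisfies $\int e^{\varepsilon p_\theta(x_i)}\,\mathrm d\Pi=\infty$ for every $\varepsilon>0$. Then $d_{\rm TV}(\bar Q_{n,m},\Pi)\to0$ as $m\to\infty$.*

By (4), this covers our model for every data set. It also covers the example in Appendix D.2 of McLatchie et al. (2026), where the likelihood is log-normal under the prior. The particle posterior in that example exists for every $m$, but its limit ignores the observation. The mechanism resembles condensation in heavy-tailed particle systems (Grosskinsky et al., 2003), where a vanishing fraction of the coordinates carries a large deviation.

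## 5 Discussion

In this model the number of particles acts as a regulariser, and it cannot be chosen by computational budget alone. The failures above belong to the target (2), so an exact sampler would reproduce them. They rely on an unbounded likelihood, and do not concern the bounded likelihoods or kernel scores in the experiments of McLatchie et al. (2026).

We have not derived rates in the consistent region. The excluded strip, the dimensions $d\le2$, and the threshold for unrestricted covariance matrices remain open.

## References

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27, 536–561.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Chen, J., Tan, X. and Zhang, R. (2008). Inference for normal mixtures in mean and variance. *Statist. Sinica* 18, 443–465.

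Ciuperca, G., Ridolfi, A. and Idier, J. (2003). Penalized maximum likelihood estimator for normal mixtures. *Scand. J. Statist.* 30, 45–59.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edn. Springer.

Genovese, C. R. and Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. *Ann. Statist.* 28, 1105–1127.

Grosskinsky, S., Schütz, G. M. and Spohn, H. (2003). Condensation in the zero range process: stationary and dynamical properties. *J. Stat. Phys.* 113, 389–410.

Javeed, A., Kouri, D. P., Portone, T. and White, R. (2026). Duality and error for predictively oriented inference. arXiv:2608.10592.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 887–906.

Lau, C., Knoblauch, J. and Sharrock, L. (2026). Predictively oriented Gaussian process posteriors. arXiv:2610.03201.

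McLatchie, Y., Chérief-Abdellatif, B.-E., Frazier, D. T. and Knoblauch, J. (2025). Predictively oriented posteriors. arXiv preprint.

McLatchie, Y., Sharrock, L., Frazier, D. T. and Knoblauch, J. (2026). Gibbs representations of predictively oriented posteriors. arXiv:2610.01818.

Morningstar, W. R., Alemi, A. A. and Dillon, J. V. (2022). PAC$^m$-Bayes: narrowing the empirical risk gap in the misspecified Bayesian regime. *AISTATS*.

Sharrock, L., McLatchie, Y., Frazier, D. T. and Knoblauch, J. (2026). Finite-particle bias correction for entropy-regularised mean-field optimisation. arXiv:2612.13331.

Shen, Z., Knoblauch, J., Power, S. and Oates, C. J. (2025). Prediction-centric uncertainty quantification via MMD. *AISTATS*.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

## A Proofs of main results

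Assumptions 1 and 2 are in force in Sections A.1–A.4. Write $L=\log n$, $\zeta=L^{-3d}$ and $B_i=B(x_i)$, and note that $T^s=nL^{d+2}$. Constants $C,c>0$ do not depend on $n$ and may change from line to line. The phrase "with high probability" (w.h.p.) and all random $o(\cdot)$ terms refer to the joint law of data and particles. We use
$$
\Lambda=\sum_{i=1}^n\log\frac{\bar p(x_i)}{p_0(x_i)},\qquad\mathcal A(f)=\int\sqrt{fp_0}.
$$
The function $\psi$ is bounded, integrable and uniformly continuous, and it vanishes at infinity.

### A.1 Preliminary lemmas

The first lemma limits the total precision of the particles.

**Lemma A.1.** *W.h.p., $\sum_jU(\theta_j)\le\{s+o(1)\}n\alpha$. Hence $\sum_j\tau_j\le Cn\alpha$ and $\sup\bar p\le n^C$.*

*Proof.* For $q\in(0,1)$ we have $p_{(\mu,\tau/q)}\le q^{-s}p_{(\mu,\tau)}$. Substituting $\tau_j'=q\tau_j$ therefore gives
$$
\int e^{(1-q)\sum_jU(\theta_j)}\,\mathrm dQ_{n,m}\le q^{-k},\qquad k=sn\alpha+(a+s)m .
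$$
Take $q=1/(1+\varepsilon)$. By Markov's inequality, the event $\sum_jU(\theta_j)\ge(1+\varepsilon)k$ has probability at most $\{(1+\varepsilon)e^{-\varepsilon}\}^k\to0$. Finally, $m=n\alpha/\lambda_n=o(n\alpha)$. ∎

Next we count the observations that one component can cover, in the spirit of Chen et al. (2008).

**Lemma A.2.** *Fix $\eta>0$. The following hold w.h.p.*

*(a) $\max_i|x_i|\le L^2$.*

*(b) At most $nL^{-3/2}$ observations are not isolated.*

*(c) Every bounded $g\ge0$ that is radially non-increasing about some point satisfies*
$$
\sum_iB_i^sg(x_i)\le2n\int g\psi+L^{2d+2}\sup g .
$$

*(d) Every ball of radius $n^{-(1+\eta)/d}$ contains at most $C_\eta$ observations.*

*Proof.* Part (a) follows from the tail bound. A given observation fails to be isolated with probability at most $Cnr^d=CL^{-2}$, so Markov's inequality gives (b). The probability that some observation has $k$ others within distance $2n^{-(1+\eta)/d}$ is at most $n(Cn^{-\eta})^k$. Taking $k>1/\eta$ gives (d).

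For (c), we use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). It implies that, for a class of finite VC dimension, w.h.p. every member $A$ contains at most $2nP_0(A)+CL$ observations. The sets $\{g>u\}\cap\{B^s>v\}$ are balls or differences of two balls, and so form such a class. Integrate the inequality over $0<u<\sup g$ and $0<v<\max_iB_i^s$. By (a), the latter maximum is at most $CL^{2d}$. ∎

Since $B\ge b$, part (c) also bounds unweighted sums, up to a constant.

**Lemma A.3.** *Fix $w\in(0,1]$ and let $N_w=\min(m-\lceil wm\rceil,n)$. W.h.p.,*
$$
\Lambda\ge n\log w+N_w(\log_+H-C)-o(n).
$$

*Proof.* Fix $\varepsilon>0$. We first find a compactly supported $Q$ with bounded density relative to $\Pi$ and with $d_{\rm KL}(P_0;P_Q)<\varepsilon$. Let $Q^{(K)}$ draw $\mu$ from $P_0(\cdot\mid|\mu|\le K)$ and, independently, draw $\tau$ uniformly from $[K,2K]$. Then $p_{Q^{(K)}}\to p_0$ pointwise as $K\to\infty$. Put $Q=(1-\eta)Q^{(K)}+\eta Q^{(0)}$, where $Q^{(0)}$ is uniform on a fixed compact box. We have $\log(p_0/p_Q)\le C_\eta(1+|x|^2)$, so the reverse Fatou lemma gives $\limsup_Kd_{\rm KL}(P_0;P_Q)\le-\log(1-\eta)$. Take $\eta$ small and then $K$ large.

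Let $k=\lceil wm\rceil$ and
$$
\varphi_k(x)=\int\log\frac{k^{-1}\sum_{j\le k}p_{\theta_j}(x)}{p_0(x)}\,\mathrm dQ^{\otimes k}.
$$
Then $\varphi_k\to\log(p_Q/p_0)$ pointwise on $\{p_0>0\}$. Moreover, $|\varphi_k|\le C_Q(1+|x|^2)+|\log p_0|$, and this bound is square-integrable under $P_0$. Hence $\int\varphi_k\,\mathrm dP_0\ge-\varepsilon$ eventually.

Put $N=N_w$ if $H\ge1$, in which case $\alpha\ge1$, and put $N=0$ otherwise. By Chebyshev's inequality, w.h.p.
$$
\sum_{i>N}\varphi_k(x_i)\ge-2\varepsilon n,\qquad\sum_{i\le N}B_i\le CN+o(n).
$$
Consider the product law that draws $k$ particles from $Q$, one particle from $\Pi\{\cdot\mid R(x_i,\alpha)\}$ for each $i\le N$, and the rest from $\Pi$. Under this law, (4) gives $\bar p(x_i)/p_0(x_i)\ge cH$ for $i\le N$. Let $Z=\int e^{\alpha\Lambda}\,\mathrm d\Pi^{\otimes m}$. The Donsker–Varadhan inequality and (4) yield
$$
\frac{\log Z}{\alpha}\ge n\log w-2\varepsilon n+N\log(cH)-C\sum_{i\le N}B_i-\frac m\alpha\,d_{\rm KL}(Q;\Pi).
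$$
The last term is $o(n)$. The claim follows because $Q_{n,m}(\Lambda\le\alpha^{-1}\log Z-\varepsilon n)\le e^{-\varepsilon n\alpha}\to0$ and $\varepsilon$ is arbitrary. ∎

The last lemma uses the upper-bracketing argument of Wong and Shen (1995) and Barron et al. (1999). To obtain the sharp constant, it is essential to count *unordered* configurations.

**Lemma A.4.** *Let $1\le T'\le n^C$ be deterministic, and put $f=m^{-1}\sum_{j:\tau_j\le T'}p_{\theta_j}$. There is an integer $K\le(T')^sL^C$ such that w.h.p., uniformly over all configurations,*
$$
\sum_i\log\frac{f(x_i)+\zeta}{p_0(x_i)}\le2n\log\{\mathcal A(f)+o(1)\}+2\log\binom{m+K}{m}+2L .
$$

*Proof.* On the ball $\mathbb B=\{|x|\le L^2\}$, a particle with $\tau<L^{-6}$ or $|\mu|>L^4$ has $p_\theta\le\zeta$. In the second case this follows from $p_\theta(x)\le C|x-\mu|^{-d}$.

Put $\xi=1/L$. Cover the remaining parameters with $\tau\le T'$ by $K\le(T')^sL^C$ cells of the form
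$$
\{\tau_0\le\tau\le(1+\xi)\tau_0,\ |\mu-\mu_0|\le\xi\tau_0^{-1/2}\}.
$$
In such a cell, $\tau|x-\mu|^2\ge(1-\xi)\tau_0|x-\mu_0|^2-\xi$. The densities in the cell therefore share the envelope
$$
\left(\frac{1+\xi}{1-\xi}\right)^se^{\xi/2}\,p_{(\mu_0,(1-\xi)\tau_0)},
$$
whose integral is $1+O(\xi)$.

Assign each of these remaining particles to one cell. Let $g$ be $2\zeta1_{\mathbb B}$ plus $1/m$ times the sum of their envelopes. Then $g\ge f+\zeta$ on $\mathbb B$ and $\int(g-f)_+=o(1)$. By the Cauchy–Schwarz inequality, $\mathcal A(g)\le\mathcal A(f)+o(1)$.

There are at most $\binom{m+K}{m}$ possible functions $g$. For each of them, $\prod_i\{g(x_i)/p_0(x_i)\}^{1/2}$ has mean $\mathcal A(g)^n$. Markov's inequality, a union bound and Lemma A.2(a) complete the proof. ∎

### A.2 Proof of Theorem 2

Let $f$ be as in Lemma A.4 with $T'=T$, and let $N=\min(m,n)$. If $\tau>T$ and $|\mu-x|\ge r/2$, then $p_\theta(x)\le T^se^{-L^2/8}\le\zeta$. Every isolated observation therefore satisfies
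$$
\bar p(x_i)\le f(x_i)+\zeta+\frac1m\sum_{j\in J_i}\left(\frac{\tau_j}{2\pi}\right)^s.\tag{6}
$$
Since $s>1$, it follows that
$$
\log\bar p(x_i)\le\log\{f(x_i)+\zeta\}+s\log\Big\{1+(m\zeta)^{-1/s}\sum_{j\in J_i}\tau_j\Big\}.
$$
The last term vanishes unless $x_i$ is memorised. By Jensen's inequality and Lemma A.1, its sum over $i$ is at most
$$
sM\log\left\{1+\frac{Cn}{M}\left(\frac H\zeta\right)^{1/s}\right\}\le M\log_+H+CN\log\frac{nL}{N}.
$$
Here we used that $M\le N$ and that $x\log(nL/x)$ increases on $(0,n]$.

For an observation that is not isolated, $\log\bar p(x_i)$ exceeds $\log\{f(x_i)+\zeta\}$ by at most $CL$. By Lemma A.2(b), these excesses total $o(n)$. Hence
$$
\Lambda\le\sum_i\log\frac{f(x_i)+\zeta}{p_0(x_i)}+M\log_+H+CN\log\frac{nL}{N}+o(n).\tag{7}
$$
If $m\le n$, then $K\le nL^C$ in Lemma A.4, so $\log\binom{m+K}{m}\le m\log\{e(1+K/m)\}\le Cm\log(nL/m)$. In that case,
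$$
\Lambda\le2n\log\{\mathcal A(f)+o(1)\}+M\log_+H+Cm\log\frac{nL}{m}+o(n).\tag{8}
$$

*Part 1.* Here $m\log(nL/m)=o(n)$. Comparing (8) with Lemma A.3 gives
$$
\log w+(1-w)\rho-o(1)\le2\log\{\mathcal A(f)+o(1)\}+\rho M/m .
$$
In particular, $\mathcal A(f)$ is bounded away from zero. Let $v=\int f$ be the fraction of wide particles. The last inequality becomes
$$
\log w+(1-w)\rho-o(1)\le\{\log v+(1-v)\rho\}+\log\frac{\mathcal A(f)^2}{v}-\rho\left(1-v-\frac Mm\right).
$$
The expression in braces has its unique maximum over $(0,1]$ at $v=w$. The other two terms are non-positive, because $\mathcal A(f)^2\le v$ and $M/m\le1-v$.

It follows that $v\to w$, that $\mathcal A(f/v)\to1$, and that $M/m\to1-w$. When $\rho=0$, the last limit follows from $v\to1$. The second limit says that $f/v\to p_0$ in Hellinger distance, so $\int|f-wp_0|\to0$.

All but $o(m)$ of the particles that are not wide lie in some $J_i$, and each of these gives $D_n$ probability $1-o(1)$. Hence $\int_{D_n^c}|\bar p-wp_0|\to0$. This quantity is bounded and convex in $\bar p$, so the limit persists after averaging over $Q_{n,m}$. Since $P_0(D_n)\to0$, the total variation distance tends to $1-w$.

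*Part 2.* Now both $n$ and $N\log(nL/N)$ are $o(NL)$. If $m\le n$, then (8) gives $\Lambda\le M\log H+o(NL)$.

If $m>n$, Lemma A.2(c) gives $n^{-1}\sum_if(x_i)\le L^C$. By Jensen's inequality and the law of large numbers for $\log p_0$, the first sum in (7) is then at most $Cn\log L$. The same bound on $\Lambda$ follows.

For any fixed $w\in(0,1)$, Lemma A.3 gives $\Lambda\ge(1-w)N\log H-o(NL)$. As $\log H\ge\delta L$ and $w$ is arbitrary, $M/N\to1$. ∎

### A.3 Proof of Theorem 3

Here $\alpha^s=mH\ge n^{1+\delta}$, so $\alpha$ grows at least like a power of $n$. Define
$$
y_i(\theta)=\left(\frac{2\pi B_i}{\alpha}\right)^sp_\theta(x_i)=\left(\frac{\tau B_i}{\alpha}\right)^se^{-\tau|x_i-\mu|^2/2},\qquad Y_i=\sum_jy_i(\theta_j),\qquad u_j=\frac{U(\theta_j)}{\alpha}.
$$
Then $\mathrm dQ_{n,m}=Z^{-1}\prod_iY_i^\alpha\,\mathrm d\Pi^{\otimes m}$ for a new normalising constant $Z$. Put $F=s\log s-s$.

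Consider the set $\{0\le\tau-s\alpha/B_i\le1,\ |\mu-x_i|\le1/\alpha\}$. On it, $y_i=s^s+o(1)$ and $U=\{s+o(1)\}\alpha$, uniformly in $i$, because $B_i\le CL^4$. Its prior mass is therefore $e^{-\{s+o(1)\}\alpha}$. Consequently,
$$
\int y_i^\alpha\,\mathrm d\Pi\ge e^{\alpha\{F-o(1)\}}\quad\text{uniformly in }i.\tag{9}
$$
Using $Y_i\ge y_i(\theta_i)$, we obtain $Z\ge e^{n\alpha\{F-o(1)\}}$.

*Step 1: almost every observation has one dominant particle.* For $\varepsilon\in(0,1)$,
$$
\int\exp\Big[-\alpha\Big\{\sum_i\log Y_i-(1-\varepsilon)\sum_ju_j\Big\}\Big]\,\mathrm dQ_{n,m}=\frac{\varepsilon^{-m(a+s)}}{Z}.
$$
Apply Markov's inequality, and recall that $m=o(n\alpha)$ and $\sum_ju_j\le Cn$. Since $\varepsilon$ is arbitrary, w.h.p.
$$
\sum_i\log Y_i-\sum_ju_j\ge nF-o(n).\tag{10}
$$

For isolated $x_i$, the bound (6) reads $Y_i\le z_i^s+\sum_{j\in J_i}v_j^s$, where
$$
z_i^s=(2\pi B_i)^s\{f(x_i)+\zeta\}/H,\qquad v_j=\tau_jB_i/\alpha .
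$$
Lemma A.2(c) gives $\sum_iz_i^s\le nL^C/H$, and so $\sum_iz_i=o(n)$. Since $\log B$ is Lipschitz, $v_j=\{1+o(1)\}u_j$ uniformly.

Let $V_i=z_i+\sum_{j\in J_i}v_j$. Then $Y_i\le V_i^s$ and $\sum_iV_i\le\sum_ju_j+o(n)$. The observations that are not isolated contribute at most $o(n)$ to $\sum_i\log Y_i$. Hence (10) implies
$$
\sum_{i\text{ isolated}}\left\{(V_i-s\log V_i+F)+\log\frac{V_i^s}{Y_i}\right\}\le o(n).
$$
Both terms in the summand are non-negative, and the first vanishes only at $V_i=s$. For all but $o(n)$ indices $i$, therefore,
$$
V_i=s+o(1),\qquad Y_i=s^s+o(1),\qquad z_i=o(1).\tag{11}
$$

We also have $Y_i\le V_i\max(z_i,\max_{j\in J_i}v_j)^{s-1}$. Because $s>1$, each index satisfying (11) has some $j\in J_i$ with $u_j\ge s-o(1)$. These $n-o(n)$ particles exhaust the bound in Lemma A.1, so the remaining $u_j$ sum to $o(n)$.

For fixed $\varepsilon\in(0,1)$, it follows that $n+o(n)$ particles have $u_j>\varepsilon$. By exchangeability,
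$$
\bar Q_{n,m}(A)\to1-\nu,\qquad A=\{\theta:U(\theta)\le\varepsilon\alpha\}.\tag{12}
$$

*Step 2: every $Y_i$ is bounded below.* Put $Y_i^{(j)}=Y_i-y_i(\theta_j)$ and
$$
G_j(\theta)=\sum_i\log\{1+y_i(\theta)/Y_i^{(j)}\},\qquad Z_j=\int e^{\alpha G_j}\,\mathrm d\Pi .
$$
Given the other particles, $\theta_j$ has density $e^{\alpha G_j}/Z_j$ relative to $\Pi$.

With $\omega_{ij}=y_i(\theta_j)/Y_i$, we have $G_j(\theta_j)=-\sum_i\log(1-\omega_{ij})$ and $\sum_{i,j}\omega_{ij}=n$. At most $n$ particles have some $\omega_{ij}>1/2$, and the others satisfy $G_j(\theta_j)\le2\sum_i\omega_{ij}$. Thus some $j$ always has $G_j(\theta_j)\le2n/(m-n)\le K_0$, for a constant $K_0$.

For each fixed $j$, the form of the conditional density shows that
$$
Q_{n,m}\{G_j(\theta_j)\le K_0,\ Z_j>e^{\alpha(K_0+1)}\}\le e^{-\alpha}.
$$
Since $me^{-\alpha}\to0$, w.h.p. some $j$ has $Z_j\le e^{\alpha(K_0+1)}$. But (9) gives $Z_j\ge Y_i^{-\alpha}e^{\alpha\{F-o(1)\}}$ for every $i$. Hence there is a constant $c_0>0$ such that w.h.p.
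$$
\min_iY_i\ge2c_0.\tag{13}
$$

*Step 3: a particle in $A$ has little influence.* From $B(x)\le2B(\mu)+\kappa|x-\mu|^2$ we get
$$
y_i(\theta)\le C\left\{\frac{1+U(\theta)}{\alpha}\right\}^se^{-\tau|x_i-\mu|^2/4}.\tag{14}
$$
Lemma A.2(c) gives
$$
\alpha\sum_iy_i(\theta)\le2(2\pi)^st_n\Psi(\theta)+L^{2d+2}(\tau/\alpha)^{s-1}\tau.\tag{15}
$$
We claim that, for a small fixed $\varepsilon$ and all $\theta\in A$,
$$
\max_iy_i(\theta)\le c_0,\qquad\sum_iy_i(\theta)\le L^C,\qquad\alpha\sum_iy_i(\theta)\le2(2\pi)^st_n\Psi(\theta)+\frac{c_0}{2}U(\theta).\tag{16}
$$
The first bound follows from (14). The second follows from (15), since $t_n/\alpha\to0$ and $\tau\le\varepsilon\alpha/b$ on $A$.

For the third, fix $C'>(2d+2)/(s-1)$. If $\tau\le\alpha L^{-C'}$, the last term of (15) is $o(\tau)$, which suffices because $U\ge b\tau$. Otherwise $U(\theta)\ge1$, and the radius $r'=n^{-(1+\delta/2)/d}$ satisfies $\tau r'^2\ge n^{\delta/d}L^{-C'}$. Lemma A.2(d) then gives $\sum_ie^{-\tau|x_i-\mu|^2/4}\le C$. By (14), $\alpha\sum_iy_i(\theta)\le C\varepsilon^{s-1}U(\theta)$, which proves the claim.

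*Step 4: the conditional law.* By (11), (13) and (16), outside an event of vanishing probability, $\theta_1\in A$ implies
$$
\min_iY_i^{(1)}\ge c_0,\qquad\frac1n\sum_i\left|\frac1{Y_i^{(1)}}-s^{-s}\right|\le\eta_n,\tag{17}
$$
for some deterministic $\eta_n\to0$. The event (17) does not involve $\theta_1$. In view of (12), it suffices to study, on this event, the law of $\theta_1$ given the other particles and given $\theta_1\in A$. That law is proportional to $1_Ae^{\alpha G_1}\,\mathrm d\Pi$.

By (16) and (17), with $C_1=2(2\pi)^s/c_0$,
$$
\alpha G_1(\theta)\le C_1t_n\Psi(\theta)+U(\theta)/2\qquad(\theta\in A).\tag{18}
$$
Every compact subset of $\Theta$ eventually lies in $A$. On such a set, $B^sp_\theta$ is uniformly bounded, $\max_iy_i\to0$, and
$$
\alpha y_i(\theta)=(2\pi)^s\,\frac{t_n}{n}\,B_i^sp_\theta(x_i).
$$
The uniform law of large numbers and (17) therefore give
$$
\alpha G_1(\theta)/t_n\to(2\pi/s)^s\Psi(\theta)\quad\text{uniformly on compact sets}.\tag{19}
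$$

Suppose that $t<\infty$. Since $e^{U/2}$ is $\Pi$-integrable, (18), (19) and dominated convergence show that the conditional law tends to $\Gamma_t$ in total variation. Hence $\bar Q_{n,m}(\cdot\cap A)\to(1-\nu)\Gamma_t$. We also have $\Gamma_t(\tau\le T)\to1$, while Theorem 2 gives $\bar Q_{n,m}(\tau>T)\ge\nu-o(1)$. We may therefore replace $A$ by $\{\tau\le T\}$, which proves Part 1.

Suppose that $t=\infty$, and let $\psi_\star=\max\psi$. The continuous function $\Psi$ has supremum $\psi_\star$ and does not attain it. By (19),
$$
\int_Ae^{\alpha G_1}\,\mathrm d\Pi\ge\exp\big[t_n\{(2\pi/s)^s\psi_\star-o(1)\}\big].
$$
By (19) again, every compact set has vanishing conditional probability. By (18), so does $\{\Psi<2c\}$, provided that $2cC_1<(2\pi/s)^s\psi_\star$. The set $\{\Psi\ge2c,\ \tau\le K\}$ is compact, and $\Psi(\mu,\tau)\to\psi(\mu)$ uniformly in $\mu$ as $\tau\to\infty$. Part 2 follows. ∎

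### A.4 Proofs of Theorem 1 and Corollary 1

One regime remains.

**Lemma A.5.** *If $m\ge n/L$ and $H\le n^{-\delta}$, then $\bar Q_{n,m}$ is consistent.*

*Proof.* Take $T'=\lambda_nn^{\delta/d}$ in Lemma A.4. By (5), $(T')^s\le n^{1-\delta/2}L^{s-1}$. Hence $\log\binom{m+K}{m}\le K\log(m+1)=o(n)$.

By Lemma A.1, at most $Cmn^{-\delta/d}$ particles have $\tau_j>T'$. For each of them, put $g_j=\log\{1+p_{\theta_j}/(m\zeta)\}$. Then
$$
\log\bar p\le\log(f+\zeta)+\sum_jg_j,\qquad\int g_j\le\frac1{m\zeta},\qquad\sup g_j\le\frac{s\tau_j}{(m\zeta)^{1/s}}.
$$
Lemmas A.1 and A.2(c) give
$$
\sum_j\sum_ig_j(x_i)\le nL^C\big(n^{-\delta/d}+H^{1/s}\big)=o(n).
$$
Thus $\Lambda\le2n\log\{\mathcal A(f)+o(1)\}+o(n)$. Lemma A.3 with $w=1$ gives $\Lambda\ge-o(n)$. It follows that $\mathcal A(\bar p)\ge\mathcal A(f)\to1$, and so $\int|\bar p-p_0|\to0$. Averaging over $Q_{n,m}$ completes the proof. ∎

*Proof of Theorem 1.* By Assumption 2, every subsequence has a further subsequence of one of three kinds:

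- (a) $m=O(n/L)$ and $(m/n)\log_+H\to\rho<\infty$;
- (b) $m\ge n/L$ and $H\le n^{-\delta}$;
- (c) $mL/n\to\infty$ and $H\ge n^\delta$.

In case (a), Theorem 2 gives consistency exactly when $\rho\le1$. In case (b), $(m/n)\log H<0$, and Lemma A.5 gives consistency. In case (c), $(m/n)\log H\to\infty$, so it remains to show that consistency fails there.

If $n/m$ stays away from zero along a subsequence, Theorem 2 keeps $P_{\bar Q_{n,m}}(D_n)$ away from zero, whereas $P_0(D_n)\to0$. Otherwise, pass to a subsequence on which Theorem 3 applies with $\nu=0$.

If $t<\infty$, the predictive converges to $P_{\Gamma_t}$. Since $\Psi$ is bounded, $p_{\Gamma_t}\ge cp_\Pi$. The prior predictive $p_\Pi$ is a Student density with polynomial tails, so $P_{\Gamma_t}\ne P_0$.

If $t=\infty$, take $c$ from Part 2 of Theorem 3. The set $\{0<\psi<c/2\}$ is open and non-empty, so it has positive probability under $P_0$. By uniform continuity, it lies at a positive distance from $\{\psi\ge c\}$. Its predictive probability therefore tends to zero. ∎

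*Proof of Corollary 1.* By (5),
$$
\frac mn\log H=(s\gamma-1)\frac{mL}{n}+(s-1)\frac mn\log\frac mn .
$$
The last term is bounded below, and it tends to zero when $m/n\to0$. Theorem 1 then gives Part 1.

In Part 2, $\log H/L\to(s-1)u-s(1-\gamma)$. This limit changes sign at $u=d(1-\gamma)/(d-2)$, which exceeds one. Below that value, $(m/n)\log H$ is eventually negative, and above it, $(m/n)\log H\to\infty$. ∎

### A.5 Proof of Proposition 1

For $J\subseteq\{1,\dots,m\}$, put $S_i^J=\sum_{j\in J}p_{\theta_j}(x_i)$, and write $S_i$ for the full sum. Let $Z=\int\prod_iS_i^\alpha\,\mathrm d\Pi^{\otimes m}$, which is finite and positive. We first show that $S_i/m\to\infty$ in $Q_{n,m}$-probability for each $i$.

Let $m\ge2n$ and $k=\lceil m/2\rceil$. Every configuration has a set $J$ of size $k$ with $S_l^J\ge S_l/(4n)$ for all $l$. To construct it, collect the $\lfloor m/(2n)\rfloor$ largest terms of each sum and add arbitrary further indices.

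Put $I=\int\prod_{l\ne i}(S_l^{\{1,\dots,k\}})^\alpha\,\mathrm d\Pi^{\otimes k}$. For fixed $K,R>0$, a union bound over $J$ gives
$$
Z\,Q_{n,m}(S_i\le Km)\le2^m(4n)^{n\alpha}(Km)^\alpha I,
$$
while independence under the prior gives
$$
Z\ge I\,(Rm)^\alpha\,\Pi^{\otimes m}\big(S_i^{\{k+1,\dots,m\}}\ge Rm\big).
$$
By Cramér's theorem on $\mathbb R$ (Dembo and Zeitouni, 1998, Theorem 2.2.3), sample means satisfy a large deviation principle whose rate is the Legendre transform of the cumulant generating function. That function is infinite at all positive arguments here, so the rate vanishes above the mean. The last probability is therefore $e^{-o(m)}$, and
$$
Q_{n,m}(S_i\le Km)\le2^m\{(4n)^nK/R\}^{m\lambda_n/n}e^{o(m)}.
$$
The right-hand side tends to zero once $R$ is large enough.

Now put $\omega_i=p_{\theta_1}(x_i)/S_i$ and $W=\prod_i(1-\omega_i)^{-\alpha}\ge1$. Given the other particles, the density of $\theta_1$ relative to $\Pi$ is $W/\int W\,\mathrm d\Pi(\theta_1)\le W$. Hence, for every measurable $A$ and every $K$,
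$$
\bar Q_{n,m}(A)\le Q_{n,m}(W>K)+K\,\Pi(A).\tag{20}
$$
By exchangeability, $\omega_i$ has mean $1/m$. Since $\alpha/m$ is constant, $W$ is bounded in probability. By (20), so is each $p_{\theta_1}(x_i)$.

It follows that $m\omega_i=p_{\theta_1}(x_i)/(S_i/m)\to0$ in probability, and therefore $W\to1$. Taking $K=1+\varepsilon$ in (20) gives $\sup_A\{\bar Q_{n,m}(A)-\Pi(A)\}\le\varepsilon+o(1)$ for every $\varepsilon>0$. ∎
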